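\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Exp}{\operatorname{\mathbb{E}}}
\renewcommand{\Pr}{\operatorname{\mathbb{P}}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\poly}{poly}
\newcommand{\on}{\mathtt{on}}
\newcommand{\off}{\mathtt{off}}
\newcommand{\white}{\mathtt{white}}
\newcommand{\blkone}{\mathtt{black1}}
\newcommand{\blkzero}{\mathtt{black0}}

\title{The 2-State, 3-State, and 3-Color MIS Processes\\ Can Be Slow on Graphs of Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
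In the 2-state MIS process, every vertex of an $n$-vertex graph is black or white. In each round, the vertices at which the black set fails to be a maximal independent set (MIS) redraw their colors with fair coins. Giakkoupis and Ziccardi showed that the process stabilizes in $O(\log n)$ rounds on trees, and in $\poly(\log n)$ rounds on sparse random graphs. Brinker, Emek, and Louidor recently found graphs and initial states for which it needs polynomially many rounds. We ask whether the process is fast if the graph looks locally like a tree, or if the initial state is not adversarial.

We show that even both assumptions together do not suffice. For a constant $c>0$ and every $4\le g\le c\log n/\log\log n$, we construct a 3-colorable graph of girth at least $g$ on which the process needs $n^{\Omega(1/g)}$ rounds w.h.p., from the all-white state or from a uniformly random state. We also prove an upper bound of $O(n^{20/g}\log^2 n)$ for all graphs of girth at least $g\ge4$. Hence the worst-case stabilization time is $n^{\Theta(1/g)}$ in the above range, and girth $g$ guarantees $\poly(\log n)$ time if and only if $g=\Omega(\log n/\log\log n)$. The lower bound extends to the other two processes of Giakkoupis and Ziccardi. It holds for the 3-state process from the all-white state, and for the 18-state process from a suitably chosen state.
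\end{abstract}

\section{Introduction}

A maximal independent set (MIS) of a graph is a set of pairwise non-adjacent vertices that contains a neighbor of every other vertex. Randomized distributed algorithms find one in $O(\log n)$ rounds~\cite{Luby86,ABI86}. The task is less well understood when the vertices are finite automata that communicate by simple signals, as in the beeping and stone age models~\cite{CK10,EW13}, and must also be self-stabilizing, that is, recover from an arbitrary initial state.

Giakkoupis and Ziccardi~\cite{GZ23} studied a very simple rule for this setting, the \emph{2-state MIS process}. Vertices are black or white. A black vertex with a black neighbor picks a new color uniformly at random, and so does a white vertex with no black neighbor. They proved that the process stabilizes in $O(\log n)$ rounds on graphs of bounded arboricity, and in $\poly(\log n)$ rounds on $G_{n,p}$ for a wide range of $p$. They also introduced a \emph{3-state} variant, and a \emph{3-color} variant with 18 states, in which a vertex that ceases to be black must wait before it competes again. The last of these is fast on $G_{n,p}$ for every $p$. They conjectured that the 2-state and 3-state processes need only $\poly(\log n)$ rounds on every graph.

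Brinker, Emek, and Louidor~\cite[Theorem~7.1]{BEL26} refuted the conjecture for the 2-state process. They gave a family of graphs, each with a corresponding initial state, on which the stabilization time is polynomial. This is the closest earlier result to ours. Their theorem makes no assertion about girth or about non-adversarial initial states, and so it leaves two natural ways in which the positive results of~\cite{GZ23} might extend.

The first is local sparsity. The key lemma of~\cite{GZ23} (Lemma~13 there) holds on every graph, and it is useful whenever adjacent vertices have few common neighbors. The authors suggest that the argument built on it may apply to a broader class of graphs. Graphs of large girth are the obvious candidates. Adjacent vertices have no common neighbors at all, and every small ball is a tree. The second way is to restrict the initial state, for instance to the all-white state, or to a random state that models non-malicious faults.

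\subsection{Our Contribution}

We show that the process can be slow under both restrictions at once. In the statements below, $c>0$ is an absolute constant, which we have not tried to optimize, and $n$ is sufficiently large.

\begin{theorem}\label{thm:2s}
For every integer $4\le g\le c\log n/\log\log n$, there is a 3-colorable $n$-vertex graph of girth at least $g$ on which the 2-state MIS process has stabilization time at least $n^{c/g}$ with probability at least $1-n^{-c}$. This holds if the initial state is all-white, all-black, or uniformly random.
\end{theorem}

Thus, for every fixed girth there are graphs on which almost all of the $2^n$ initial states lead to polynomial stabilization time. The dependence on $g$ is the right one, as the next bound shows. Its proof is a short adaptation of the method of~\cite{GZ23}.

\begin{theorem}\label{thm:upper}
On a triangle-free $n$-vertex graph of arboricity at most $\lambda$, where $\lambda\geq1$, the 2-state MIS process stabilizes from any initial state in $O(\lambda^5\log(2\lambda)\log n)$ rounds, with probability at least $1-n^{-2}$. On graphs of girth at least $g\ge4$ this is $O(n^{20/g}\log^2n)$ rounds.
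\end{theorem}

For comparison, the proof of \cite[Theorem~11]{GZ23} allows triangles and gives $2^{O(\lambda)}\log n$. By Theorem~\ref{thm:2s}, the factor $\lambda^5$ cannot be replaced by $\lambda^{o(1)}$.

Let $T(n,g)$ be the least $t$ such that the 2-state process stabilizes within $t$ rounds with probability at least $1/2$, on every $n$-vertex graph of girth at least $g$ and from every initial state.

\begin{corollary}\label{cor:threshold}
If $4\le g\le c\log n/\log\log n$, then $T(n,g)=n^{\Theta(1/g)}$. For any $g=g(n)\ge4$, we have $T(n,g)\le\poly(\log n)$ if and only if $g=\Omega(\log n/\log\log n)$.
\end{corollary}

The construction also works for the other processes of~\cite{GZ23}. In the 3-color process, the waiting periods are ended by a sub-process called the \emph{switch}.

\begin{theorem}\label{thm:others}
Let $4\le g\le c\log n/\log\log n$ be an integer. For each process below, there is a 3-colorable $n$-vertex graph of girth at least $g$ on which the stabilization time is at least $n^{c/g}$ with probability at least $1-n^{-c}$:
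\begin{enumerate}[(a)]
\item the 3-state MIS process, from the all-white state;
\item the 3-color MIS process in which all switches follow the same, arbitrary, predetermined on/off sequence, from a suitable initial state;
\item the 18-state process, that is, the 3-color MIS process with the randomized logarithmic switch of~\cite{GZ23}, from a suitable initial state.
\end{enumerate}
\end{theorem}

Part~(a) shows that the conjecture for the 3-state process fails at every fixed girth. Part~(c) shows that the bound of~\cite{GZ23} for the 18-state process does not extend from $G_{n,p}$ to all graphs. By part~(b), a perfectly synchronized switch with a well-chosen period would not change this.

Our graphs use odd cycles. We do not know whether the 2-state process stabilizes in $\poly(\log n)$ rounds on all bipartite graphs.

\subsection{Analysis Overview and Techniques}

We describe the lower bound informally for the 2-state process, omitting constant factors.

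Call a vertex \emph{blocked} if it has a black neighbor. To keep a white vertex undecided, we need a steady supply of neighbors that turn black and then lose to a competitor. In a triangle-free graph this is hard to arrange. If a vertex is unblocked with probability $q$ in some round after the first, then it joins the MIS with probability $\poly(q)$ (Lemma~\ref{lem:triangle}). We exploit the gap between $q$ and $\poly(q)$.

\paragraph{Pulses.}
Consider a star with about $q^{-2}$ leaves. Suppose that each of its vertices is blocked from outside by its own large set of black vertices, and that these sets halve in each round. If a vertex is unblocked with probability $q$ at time $t$, then it is unblocked with probability about $q^2$ at time $t-1$. So, with constant probability, no leaf moves early, and then about $1/q$ leaves are released at the same time $t$. This needs no common neighbors. With probability about $q$, the center turns black together with these leaves, and then it almost always loses to one of them. It joins the MIS with probability only $O(q^2)$.

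A layer of many such stars therefore emits a \emph{pulse}. About a $q$ fraction of its centers turn black in the same round, and their number then halves in each round. A vertex with $d$ random neighbors among the centers, where $1/q\ll d\ll1/q^2$, is blocked by the pulse but is unlikely to get a neighbor in the MIS. We chain $k$ layers. The decay of each pulse releases the next layer, while the layers further ahead stay blocked. The degrees between layers are only $\poly(k)$, so girth $g$ can be achieved with $k^{O(g)}$ vertices.

\paragraph{Stability.}
The main difficulty is that errors tend to grow along the chain. If a pulse is too large by a factor $1+\theta$, the next layer is released with probability $\xi q$, where $\xi=q^{\theta}$. This multiplies the relative error by $\ln(1/q)$. Left uncorrected, sampling noise would destroy the timing within $O(\log n)$ layers.

The leaves that move early provide the correction. Each of them joins the MIS and removes its center from the pulse, and their expected number is proportional to $\xi^2$. We choose the number of leaves so that the size of the next pulse is proportional to
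\[
\xi\, e^{-\xi^2/2}.
\]
This function has derivative zero at $\xi=1$. An error $\theta$ thus becomes $O(\theta^2\ln^2(1/q))$ plus fresh noise, and all $k$ pulses occur exactly at their prescribed times.

\paragraph{Initial state and switch.}
Pendant trees create no cycles. We use them to start the chain from the all-white state. For the 18-state process, further pendant trees keep the switch on at all the other vertices.

\paragraph{Roadmap.}
Section~\ref{sec:processes} defines the processes and lists the properties that they share. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} gives the construction, and proves Theorem~\ref{thm:2s}, Corollary~\ref{cor:threshold}, and Theorem~\ref{thm:others}(a,b). Section~\ref{sec:switch} proves Theorem~\ref{thm:others}(c). The appendix has one deferred proof and further related work.

\paragraph{Notation.}
We write $N(u)$ for the set of neighbors of $u$, and $N^+(u)=N(u)\cup\{u\}$. \emph{Time $t$} means the end of round $t$, and time $0$ refers to the initial state. The base of $\log$ is $2$, and w.h.p.\ means with probability $1-n^{-\Omega(1)}$.

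\section{The 2-State, 3-State, and 3-Color MIS Processes}\label{sec:processes}

The three processes are from~\cite{GZ23}. In each of them, all vertices are updated simultaneously, with independent random choices. A vertex is \emph{\textbf{blocked}} if it has a black neighbor, and \emph{\textbf{unblocked}} otherwise.

\begin{definition}[2-State MIS Process]
Each vertex is black or white. It is \emph{\textbf{active}} if it is black and blocked, or white and unblocked. In each round, the active vertices take uniformly random colors, and the others keep theirs.
\end{definition}

\begin{definition}[3-State MIS Process]
The states are $\blkone$, $\blkzero$, and $\white$, and the first two have color black. In each round, a $\blkzero$ vertex with a $\blkone$ neighbor becomes white, and a blocked white vertex stays white. Every other vertex takes a uniformly random state from $\{\blkone,\blkzero\}$. (We use this process only on graphs without isolated vertices.)
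\end{definition}

\begin{definition}[3-Color MIS Process]
Each vertex $u$ is black, white, or gray, and has a switch value $\sigma_t(u)\in\{\on,\off\}$ at each time $t$. In round $t+1$, a blocked black vertex takes a uniformly random color from black and gray. An unblocked white vertex takes a uniformly random color from black and white. A gray vertex $u$ with $\sigma_t(u)=\on$ becomes white. All other vertices keep their colors.
\end{definition}

The switch is \emph{\textbf{fixed}} if $\sigma_t(u)=\sigma_t$ for all $u$ and $t$, for some deterministic sequence $(\sigma_t)$. The randomized switch is described in Section~\ref{sec:switch}.

A vertex is \emph{\textbf{stable black}} if it is black and unblocked. It is \emph{\textbf{stable}} if it is stable black or has a stable black neighbor. The \emph{\textbf{stabilization time}} is the first time at which all vertices are stable.

\subsection{Basic Properties of the Processes}

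By a \emph{\textbf{basic process}} we mean the 2-state process, the 3-state process started from the all-white state, or the 3-color process with a fixed switch. Let $\rho=1$ for the 3-state process, and $\rho=1/2$ for the other two.

We drive a basic process by independent bits $\psi_t(u)$ and $\chi_t(u)$, for all vertices $u$ and rounds $t\geq1$, where $\Pr[\psi_t(u)=1]=\rho$ and $\Pr[\chi_t(u)=1]=1/2$. An unblocked white vertex $u$ turns black in round $t$ if and only if $\psi_t(u)=1$. In the 2-state and 3-color processes, a blocked black vertex $u$ stays black in round $t$ if and only if $\chi_t(u)=1$. In the 3-state process, a vertex $u$ that is black at time $t$ has state $\blkone$ if and only if $\chi_{t+1}(u)=1$. The following properties can be read off the definitions.

\begin{enumerate}[(R1)]
\item A vertex $u$ that is white at time $t$ turns black in round $t+1$ if it is unblocked at time $t$ and $\psi_{t+1}(u)=1$. Otherwise it stays white.
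\item Let $u$ be black at time $t$. If $\chi_{t+1}(u)=1$, then $u$ is black at time $t+1$. If $\chi_{t+1}(u)=0$, and some neighbor $v$ that is black at time $t$ has $\chi_{t+1}(v)=1$, then $u$ is not black at time $t+1$.
\item A stable black vertex remains stable black.
\item The color of $u$ at time $t+1$ is determined by $t$, its color at time $t$, its bits for round $t+1$, and the set $\{\chi_{t+1}(v): v\in N(u) \text{ is black at time } t\}$. In particular, non-black neighbors have no influence on it.
\end{enumerate}

For a vertex $u$ and a time $t$, let
\[
e_t(u)=\min\{t'\ge t:\chi_{t'+1}(u)=0\}.
\]
Then $\Pr[e_t(u)\ge t+s]=2^{-s}$ for all $s\ge0$. By (R2), if $u$ is black at time $t$, it is black at all times $t,\dots,e_t(u)$.

\begin{lemma}\label{lem:duel}
Let $u$ and $v$ be adjacent and black at time $t$, with $e_t(u)<e_t(v)$. Suppose that no neighbor of $v$ other than $u$ is black at time $t$ or later. Then $u$ is black at times $t,\dots,e_t(u)$, and never afterwards.
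\end{lemma}
\begin{proof}
Both vertices are black at time $t'=e_t(u)$, and $\chi_{t'+1}(u)=0$ while $\chi_{t'+1}(v)=1$. By (R2), $v$ is black at time $t'+1$ and $u$ is not. So $v$ is stable black, and (R3) applies.
\end{proof}

\section{An Upper Bound for the 2-State MIS Process}\label{sec:upper}

In this section we consider only the 2-state process. Let $I_t$ be the set of stable black vertices at time $t$, and $V_t$ the set of non-stable vertices. As in~\cite{GZ23}, each vertex draws a uniformly random color in every round, called its \emph{coin}, and adopts it if it is active. The next lemma is a triangle-free variant of \cite[Lemma~13]{GZ23}, and its proof uses the same idea.

\begin{lemma}\label{lem:triangle}
Suppose that the graph is triangle-free, and fix the state at time $t$. If vertex $v$ is unblocked at time $t+2$ with probability $f$, then $\Pr[v\in I_{t+2}]\ge f^5/2$.
\end{lemma}
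\begin{proof}
The claim is trivial if $N^+(v)\cap I_t\ne\emptyset$, so assume otherwise. Let $D$ be the set of neighbors of $v$ that are active at time $t$. The other neighbors are white at times $t$ and $t+1$. A vertex of $D$ whose coins in rounds $t+1$ and $t+2$ are both black is black at time $t+2$. Hence $f\le(3/4)^{|D|}$. If $v$ is active at time $t$, then $\Pr[v\in I_{t+1}]=2^{-|D|-1}\ge f^5/2$.

Otherwise $v$ is white at times $t$ and $t+1$. Let $Z$ be the set of vertices in $N(v)\setminus D$ that are unblocked at time $t+1$. There are no edges inside $N(v)$, so $Z$ is determined by the round-$(t+1)$ coins of the vertices outside $D$. For $v$ to be unblocked at time $t+2$, the round-$(t+2)$ coins of $Z$ must all be white. Therefore
\[
f\le(3/4)^{|D|}\cdot\Exp[2^{-|Z|}].
\]
On the other hand, $v\in I_{t+2}$ if the coins of $D$ are white in both rounds, the coins of $Z$ are white in round $t+2$, and the coin of $v$ is black in round $t+2$. This event has probability $\frac12\cdot4^{-|D|}\cdot\Exp[2^{-|Z|}]$, which is at least $f^5/2$ because $(3/4)^5\le1/4$.
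\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $d=4\lambda$ and $r=\lceil\log(d+1)\rceil+3$, and fix the state at time $t$. At least half of the vertices in $V_t$ have at most $d$ neighbors in $V_t$. Let $u$ be one of them. Its neighbors outside $V_t$ stay white forever.

Let $b_s(v)$ and $f_s(v)$ be the probabilities that $v$ is black and that $v$ is unblocked, respectively, at time $t+s$. The update rule gives $b_{s+1}(v)=(b_s(v)+f_s(v))/2$. Thus
\[
b_r(v)\le2^{-(r-2)}+\max_{2\le s<r}f_s(v)\le\frac1{2d+2}+\max_{2\le s<r}f_s(v).
\]
Also $f_r(u)+\sum_{v\in N(u)\cap V_t}b_r(v)\ge1$, so one of these terms is at least $1/(d+1)$. Hence there are $v\in N^+(u)$ and $2\le s\le r$ with $f_s(v)\ge1/(2d+2)$. Lemma~\ref{lem:triangle} at time $t+s-2$, together with Jensen's inequality, gives $\Pr[v\in I_{t+s}]\ge\frac12(2d+2)^{-5}$. In that event $u\notin V_{t+r}$. It follows that
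\[
\Exp[|V_{t+r}|]\le\Big(1-\tfrac14(2d+2)^{-5}\Big)|V_t|.
\]
After $\lceil12(2d+2)^5\ln n\rceil$ blocks of $r$ rounds, the expected number of non-stable vertices is at most $n^{-2}$. Markov's inequality yields the first claim.

A graph of girth at least $g\ge4$ and minimum degree $\delta\ge2$ has at least $(\delta-1)^{\lfloor(g-1)/2\rfloor}\ge(\delta-1)^{g/4}$ vertices. So in an $n$-vertex graph of girth at least $g$, every subgraph has a vertex of degree at most $1+n^{4/g}$. This bounds the arboricity, and gives the second claim.
\end{proof}

\section{The MIS Processes on Graphs of Large Girth}\label{sec:lower}

This section proves the following statement, from which all our lower bounds are derived.

\begin{theorem}\label{thm:main}
There is a constant $k_0$ with the following property. Let $g\ge4$ be an integer, and let $k\ge\max\{k_0,g^2\}$ be a power of two. For each basic process, there are a graph and an initial state for which the stabilization time exceeds $2k$ with probability at least $1-2k^{-g}$. The graph is 3-colorable, has girth at least $g$, has no isolated vertices, and has at most $k^{760g}$ vertices. For the 2-state and 3-state processes, the initial state is all-white.
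\end{theorem}

Throughout the section we assume that $k_0$ is large enough. All constants in asymptotic notation are absolute.

\subsection{The Layered Graph and Its Structural Properties}

We use the parameters
\begin{gather*}
q=k^{-7},\qquad \mu=\ln(1/q),\qquad \beta=\rho q/\sqrt e,\qquad M=1/(2\rho q^2),\\
m=k^{50g},\qquad n_0=km(M+1),\qquad \tau=2\log k,\qquad t_i=\lceil2\log n_0\rceil+i\tau\quad(i\ge0),\\
p=\frac{\mu k^2}{2\beta m},\qquad K=\big\lceil\mu2^{t_1-1}/\rho\big\rceil .
\end{gather*}
The intention is that about $\beta m$ centers of layer $i$ turn black at time $t_i+1$. We have $2^\tau=k^2$, $\,k^{200}\le n_0\le k^{54g}$, and $mp\le2\mu k^9$. The values $p$ and $K$ are chosen so that, for all $s$ and $t$,
\begin{equation}\label{eq:scale}
p\cdot\beta2^{1-s}m=\mu2^{\tau-s}
\qquad\text{and}\qquad
\mu2^{t_1-t}\le K\cdot\rho2^{1-t}\le(1+1/k)\,\mu2^{t_1-t}.
\end{equation}

\begin{definition}[Layered Graph]
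The random graph $G^*$ consists of the following parts.
\begin{itemize}
\item There are $k$ \emph{\textbf{layers}}, numbered $1,\dots,k$. Each consists of $m$ disjoint stars, and each star has a \emph{\textbf{center}} and $M$ \emph{\textbf{leaves}}. These $n_0$ vertices form the \emph{\textbf{core}}.
\item Let $j<i$ with $i-j$ odd. Each vertex of layer $i$ is joined to each \emph{center} of layer $j$ independently, with probability $p$ if $j=i-1$, and with probability $k^3p$ if $j\le i-3$.
\item Each core vertex has additional private neighbors, called its \emph{\textbf{guards}}. It has $K$ guards if it is in layer $1$, it has $kK$ if it is in layer $2$, and it has $k^3K$ otherwise. Each guard has $n_0^{10}$ private neighbors of degree one, called its \emph{\textbf{twigs}}.
\end{itemize}
A star of layer $i$ is \emph{\textbf{deleted}} if it meets a cycle of $G^*$ of length less than $g$ that lies within layers $1,\dots,i$. The graph $G$ is obtained by removing all deleted stars, with their guards and twigs. We write $G_i$ for the subgraph of $G$ induced by layers $1,\dots,i$ and their guards and twigs. Thus $G_k=G$.
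\end{definition}

The word ``leaf'' always refers to a leaf of a star in the core. The total number of guards is at most $n_0k^3K\le n_0^4$. Note that $G_i$ depends only on the random edges among the first $i$ layers.

\begin{lemma}\label{lem:structure}
The graph $G$ is 3-colorable, has girth at least $g$, has no isolated vertices, and has at most $k^{760g}$ vertices. With probability at least $1-k^{-g}$, at most $m/k^{28}$ stars are deleted.
\end{lemma}

The proof is a standard use of the deletion method of Erd\H{o}s~\cite{Erd59}, and is given in Appendix~\ref{app:structure}.

For the 2-state and 3-state processes, all vertices are initially white. For the 3-color process, the core is initially white, and all guards and twigs are black. We say that a guard or twig $w$ \emph{\textbf{starts}} if $\psi_1(w)=1$ in the first two cases, and if $\chi_1(w)=1$ in the third. In all cases, $w$ starts with probability $\rho$, independently of $e_1(w)$. A guard or twig of $G$ is black at time $1$ exactly if it starts.

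\subsection{Pulses and Good Layers}

We draw bits for all vertices of $G^*$, and run the process on each of $G_1,\dots,G_k$ with the same bits. For a vertex $x$ of layer $i$, we abbreviate $e(x)=e_{t_i+1}(x)$.

We now define disjoint sets $F_i$ and $X_i$ of centers in layer $i$ of $G$, recursively. The set $F_i$ is the pulse of the layer, and $X_i$ contains the centers whose behavior we do not control. Suppose that these sets are defined for all lower layers. The following notions apply to every vertex $x$ in layer $i$ of $G^*$, deleted or not, and refer to adjacency in $G^*$.
\begin{itemize}
\item Vertex $x$ is \emph{\textbf{held}} at time $t\ge1$ if it has a guard $w$ that starts and satisfies $t\le e_1(w)$, or if it has a neighbor $y\in F_j$, for some $j<i$, with $t_j<t\le e(y)$.
\item Let $a(x)=1+\min\{t\ge1: x\text{ is not held at time }t\text{ and }\psi_{t+1}(x)=1\}$. Vertex $x$ is \emph{\textbf{early}} if $a(x)\le t_i$, and \emph{\textbf{punctual}} if $a(x)=t_i+1$.
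\item Vertex $x$ is \emph{\textbf{clean}} if it has no neighbor in $X_1\cup\dots\cup X_{i-1}$.
\item A \emph{\textbf{rival}} of a center $y$ is a clean punctual leaf of its star. The center $y$ is \emph{\textbf{irregular}} if it is early, or it has no rival, or it is punctual and $e(y)\ge e(z)$ for all its rivals $z$.
\end{itemize}
Let $X_i$ be the set of irregular centers in layer $i$ of $G$. Let $F_i$ be the set of the other centers in layer $i$ of $G$ that are black at time $t_i+1$ \emph{in the process on $G_i$}. For $s\ge1$, let
\[
\Phi_i(s)=|\{y\in F_i: e(y)\ge t_i+s\}|.
\]

Let $\HH_i$ be the $\sigma$-field generated by the random edges among layers $1,\dots,i$, and by the bits, for all rounds, of these layers and their guards and twigs. Everything just defined for layer $i$ is determined by $\HH_i$. Each interval during which a vertex $x$ of layer $i$ is held begins by time $t_{i-1}+1$. Therefore
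\begin{equation}\label{eq:monotone}
\text{if $x$ is not held at some time $t>t_{i-1}$, then it is not held at any later time.}
\end{equation}

\begin{definition}[Good Layers]\label{def:good}
Let $\eta=\mu^3/k$. Layer $i$ is \emph{\textbf{safe}} if every vertex $x$ in layer $i$ of $G^*$ has the following properties.
\begin{enumerate}[(P1)]
\item Vertex $x$ is held at all times $1,\dots,t_{i-1}+1$.
\item $e_1(x)\le t_0$.
\item Each guard $w$ of $x$ has a twig $v$ that starts and satisfies $e_1(v)>e_1(w)$.
\end{enumerate}
The layer is \emph{\textbf{good}} if it is safe and, in addition, the following hold.
\begin{enumerate}[(P1),start=4]
\item $|X_i|\le\mu q^2m$.
\item There is a number $\theta_i$ with $|\theta_i|\le k^{-2/3}$ such that
\begin{align*}
\Phi_i(s)&\le(1+\theta_i+\eta)\,\beta2^{1-s}m\qquad\text{for }1\le s\le4\tau,\\
\Phi_i(s)&\ge(1+\theta_i-\eta)\,\beta2^{1-s}m\qquad\text{for }1\le s\le2\tau.
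\end{align*}
\end{enumerate}
\end{definition}

It is important that (P5) uses the same $\theta_i$ for all $s$. This is what makes the first-order error cancel.

\subsection{Analysis of the Processes on the Layered Graph}

The first lemma is deterministic. It shows that the notions above describe what the process actually does. It also places $F_j$ essentially between two sets in which membership is decided separately for each star. Among the centers in layer $j$ of $G^*$, let
\begin{align*}
F_j^+&=\{y: y\text{ is punctual, and no leaf of its star is both clean and early}\},\\
F_j^-&=\{y: y\text{ is punctual and clean, and no leaf of its star is early}\}.
\end{align*}

\begin{lemma}\label{lem:det}
Suppose that layers $1,\dots,i$ are safe. Then the following hold for every $j\le i$, in the process on $G_i$.
\begin{enumerate}[(a)]
\item Every vertex $x$ in layer $j$ of $G$ is white at times $t_0+1,\dots,a(x)-1$.
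\item A center $y\notin X_j$ in layer $j$ of $G$ is black at a time $t>t_0$ if and only if $y\in F_j$ and $t_j<t\le e(y)$. Every $y\in F_j$ is blocked at time $t_j+1$.
\item $F_j\subseteq F_j^+$, and $F_j$ contains every center of $F_j^-$ that is neither irregular nor deleted.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with two facts about the process on $G_h$, for any $h\le i$. Let $w$ be a guard, and let $v$ be the twig given by (P3). If $w$ does not start, then $v$ is stable black at time $1$. If $w$ starts, then Lemma~\ref{lem:duel} applies to $w$ and $v$. Hence
\begin{equation}\label{eq:guards}
\text{a guard $w$ is black at time $t\ge1$ if and only if it starts and $t\le e_1(w)$.}
\end{equation}
The second fact is that the whole core is white at time $t_0+1$. By (P1), a core vertex $x$ is held at time $t_0+1\le t_1$, and only a guard $w$ can hold it then. So $x$ is blocked at times $1,\dots,t_0+1$. In the 3-color process, $x$ is also white and blocked at time $0$, so it stays white. In the other two processes, $x$ may be black at time $1$. In that case $e_1(x)\le t_0<e_1(w)$ by (P2), and (R2) makes $x$ white at time $e_1(x)+1$. Once $x$ is white at a time $t\geq1$, it stays white until time $t_0+1$, by (R1).

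We now consider the process on $G_i$, and use induction on $j$. Assume (b) for the layers below $j$. Together with \eqref{eq:guards}, this has three consequences at times $t>t_0$.

First, a vertex of layer $j$ that is held is blocked. By (R1), this proves (a).

Second, a clean vertex of layer $j$ that is not held has no black guard, and no black neighbor in a lower layer. Leaves have no neighbors in higher layers. So, by (P1) and \eqref{eq:monotone},
\begin{equation}\label{eq:leaf}
\text{from time $a(z)-1$ on, a clean leaf $z$ of layer $j$ can be blocked only by its center.}
\end{equation}

Third, by (P1), each vertex in a layer above $j$ is held at times $t_0+1,\dots,t_j$. At these times it can be held only by guards and by centers in layers below $j$, so it is blocked. Hence the layers above $j$ are white at times $t_0+1,\dots,t_j+1$. By (R4) and the two facts above, the core of $G_j$ has the same colors at these times in the processes on $G_i$ and on $G_j$. In particular, a center $y\notin X_j$ in layer $j$ of $G$ is black at time $t_j+1$ if and only if $y\in F_j$.

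Fix such a center $y$. It is not early, so it is white at times $t_0+1,\dots,t_j$. By (a) and \eqref{eq:leaf}, each of its rivals is white and unblocked at time $t_j$, and therefore black at time $t_j+1$. There is at least one rival. If $y\notin F_j$, then this rival is stable black at time $t_j+1$, and $y$ is never black again. If $y\in F_j$, then $y$ is punctual by (a). As $y$ is not irregular, it has a rival $z$ with $e(z)>e(y)$. By \eqref{eq:leaf}, Lemma~\ref{lem:duel} applies to $y$ and $z$ at time $t_j+1$. This proves (b).

For (c), suppose that $y$ has a clean early leaf $z$. By (a) and \eqref{eq:leaf}, $z$ is stable black at time $a(z)\le t_j$, so $y\notin F_j$. Since all centers of $F_j$ are punctual, $F_j\subseteq F_j^+$. Finally, suppose that $y\in F_j^-$. At time $t_j$, its leaves and its neighbors in higher layers are white. Its other neighbors are not black, because $y$ is clean and not held. Since $\psi_{t_j+1}(y)=1$, it is black at time $t_j+1$, and so $y\in F_j$.
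\end{proof}

Next we fix $i\le k$, and condition on an outcome of $\HH_{i-1}$ for which layers $1,\dots,i-1$ are good. We choose $\theta_{i-1}$ as in (P5), with $\theta_0=0$, and put
\[
\xi=e^{-\mu\theta_{i-1}}=1+O(\mu k^{-2/3}).
\]
The conditioning does not affect the edges from layer $i$ to lower layers, or the bits of layer $i$ and its guards and twigs.

For a vertex $x$ of layer $i$, the value $a(x)$ depends on its edges to $\bigcup_{j<i}F_j$, the bits of its guards, and its own $\psi$-bits. Whether $x$ is clean depends on its edges to the disjoint set $\bigcup_{j<i}X_j$. The value $e(x)$ depends on its own $\chi$-bits. So these three attributes are independent of each other. They are also independent and identically distributed over the vertices in layer $i$ of $G^*$. Let
\[
\alpha=\Pr[x\text{ is early}],\qquad\gamma=\Pr[x\text{ is punctual}],\qquad\varepsilon=\Pr[x\text{ is not clean}].
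\]

\begin{lemma}\label{lem:vertex}
Under this conditioning, a given vertex $x$ of layer $i$ violates (P1) with probability at most $n_0^{-2}$. Moreover,
\[
\alpha=(1+O(\mu\eta))\,\rho\,\xi^2q^2,\qquad\gamma=(1+O(\mu\eta))\,\rho\,\xi q,\qquad\varepsilon\le2\mu^2/k.
\]
\end{lemma}
\begin{proof}
By (P4), $\varepsilon\le k\cdot k^3p\cdot\mu q^2m\le2\mu^2/k$.

Property (P1) holds for $x$ if $x$ has all of the following neighbors.
\begin{itemize}
\item A guard $w$ that starts and has $e_1(w)\ge t'$, where $t'=t_0+1$ if $i=1$, $\,t'=t_1$ if $i=2$, and $t'=t_2$ if $i\ge3$. It holds $x$ at times $1,\dots,t'$.
\item For each $1\le j\le i-3$ with $i-j$ odd, a neighbor $y\in F_j$ with $e(y)\ge t_j+2\tau$. It holds $x$ at times $t_j+1,\dots,t_{j+2}$.
\item If $i\ge2$, a neighbor in $F_{i-1}$. It holds $x$ at time $t_{i-1}+1$.
\end{itemize}
These are at most $k$ requirements, and each asks for one success among independent trials. By \eqref{eq:scale} and (P5), the expected number of successes is at least $k\mu$ for the first kind. It is $k^3p\,\Phi_j(2\tau)\ge k\mu/2$ for the second kind, and $p\,\Phi_{i-1}(1)\ge k^2\mu/4$ for the third. So (P1) fails with probability at most $ke^{-k\mu/2}=k^{1-3.5k}$. This is at most $n_0^{-2}$, since $n_0\le k^{54g}$ and $g\le\sqrt k$.

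Now let $t=t_i-u$, where $u\in\{0,1,2\}$. The number of neighbors that hold $x$ at time $t$ is a sum of independent indicators, each with mean at most $1/k$. We compute its mean using \eqref{eq:scale} and (P5). The main term comes from the guards if $i=1$, and from $F_{i-1}$ if $i\ge2$. In both cases it is
\[
2^u\mu\,(1+\theta_{i-1}+O(\eta)).
\]
The remaining terms, where present, sum to $O(\mu/k)$:
\begin{itemize}
\item The guards contribute $O(k\mu2^{-\tau})$ if $i=2$, and $O(k^3\mu2^{-2\tau})$ if $i\ge3$.
\item Layer $i-3$ contributes at most $k^3p\,\Phi_{i-3}(3\tau-2)=O(k^3\mu2^{-2\tau})$.
\item Each of the fewer than $k$ layers $j\le i-5$ contributes at most $k^3p\,\Phi_j(4\tau)=O(\mu/k^3)$.
\end{itemize}
Therefore
\begin{equation}\label{eq:release}
Q_u:=\Pr[x\text{ is not held at time }t_i-u]=e^{-2^u\mu(1+\theta_{i-1})+O(\mu\eta)}=(1+O(\mu\eta))\,(\xi q)^{2^u}.
\end{equation}
By \eqref{eq:monotone}, the probability that $x$ fails to be held at one of the times $1,\dots,t_i-2$ is at most $n_0^{-2}+Q_2=O(q^4)$. The $\psi$-bits of $x$ are independent of the times at which it is held. So
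\[
\rho Q_1\le\alpha\le\rho Q_1+O(q^4)\qquad\text{and}\qquad\rho Q_0-\alpha\le\gamma\le\rho Q_0 .
\]
Substituting \eqref{eq:release} completes the proof.
\end{proof}

The last lemma shows that each good pulse is followed by another.

\begin{lemma}\label{lem:layer}
Under the same conditioning, the following holds with probability at least $1-5/n_0$. Either layer $i$ is good, or more than $m/k^{28}$ of its stars are deleted.
\end{lemma}
\begin{proof}
\emph{Safety.}
By Lemma~\ref{lem:vertex}, some vertex of the layer violates (P1) with probability at most $1/n_0$. The same bound holds for (P2), since $\Pr[e_1(x)>t_0]=2^{-t_0}\le n_0^{-2}$. For (P3), let $s=\lceil5\log n_0\rceil$. A guard $w$ has $e_1(w)>s$ with probability at most $n_0^{-5}$. The probability that none of its twigs $v$ both starts and has $e_1(v)>s$ is at most $\exp(-n_0^{10}\rho2^{-s})\le\exp(-n_0^5/4)$. There are at most $n_0^4$ guards. So the layer is safe with probability at least $1-4/n_0$.

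\emph{Irregular centers.}
Each leaf is a rival independently, with probability $r=(1-\varepsilon)\gamma=\Theta(q)$. Thus $Mr=\Theta(1/q)$. A center $y$ is early with probability $O(q^2)$, and has no rival with probability at most $e^{-Mr}=O(q^2)$. For $s\ge1$ and any leaf $z$, we have $\Pr[e(y)=t_i+s]=\Pr[e(z)>t_i+s]=2^{-s}$. Hence the probability that $y$ is punctual and has no rival $z$ with $e(z)>e(y)$ is
\[
\gamma\sum_{s\ge1}2^{-s}(1-r2^{-s})^M\le2\gamma\int_0^\infty e^{-Mr\omega}\,d\omega=\frac{2\gamma}{Mr}=O(q^2).
\]
So each center is irregular with probability $O(q^2)$.

\emph{The expected size of the pulse.}
Define $\theta_i$ by $(1+\theta_i)\beta=\gamma(1-\alpha)^M$. By Lemma~\ref{lem:vertex} and the choice of $M$, we have $M\alpha=(1+O(\mu\eta))\,\xi^2/2$. Consequently
\[
1+\theta_i=(1+O(\mu\eta))\;\xi\,e^{(1-\xi^2)/2}.
\]
The function $\xi e^{(1-\xi^2)/2}$ has value $1$ and derivative $0$ at $\xi=1$. It follows that
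\[
|\theta_i|=O\big((\xi-1)^2+\mu\eta\big)=O\big(\mu^2k^{-4/3}+\mu^4/k\big)\le k^{-2/3}.
\]
Further,
\[
\Pr[y\in F_i^+]=\gamma\big(1-(1-\varepsilon)\alpha\big)^M
\qquad\text{and}\qquad
\Pr[y\in F_i^-]=(1-\varepsilon)\gamma(1-\alpha)^M .
\]
Since $M\alpha=O(1)$, both probabilities are $(1+\theta_i+O(\varepsilon))\beta$. The term $O(\varepsilon)=O(\mu^2/k)$ is at most $\eta/2$ in absolute value. Membership in $F_i^\pm$ is independent of $e(y)$. So, for both signs and every $s\ge1$,
\begin{equation}\label{eq:mean}
\Big|\Pr[y\in F_i^\pm\text{ and }e(y)\ge t_i+s]-(1+\theta_i)\beta2^{1-s}\Big|\le\tfrac12\eta\,\beta2^{1-s}.
\end{equation}

\emph{Concentration.}
In layer $i$ of $G^*$, we count the irregular centers. For each sign and each $1\le s\le4\tau$, we also count the centers that satisfy the event in \eqref{eq:mean}. Each of these $8\tau+1$ counts is a sum of $m$ independent indicators, one per star. By Hoeffding's inequality~\cite{Hoe63}, such a sum differs from its mean by more than $\delta m$ with probability at most $2e^{-2\delta^2m}$. Taking $\delta=k^{-20}$, we find that with probability at least $1-1/n_0$, all the counts are within $m/k^{20}$ of their means.

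Suppose that this happens, that the layer is safe, and that at most $m/k^{28}$ of its stars are deleted. Then there are $O(q^2m)$ irregular centers, which gives (P4). For (P5) we combine Lemma~\ref{lem:det}(c) with \eqref{eq:mean}. This leaves a slack of $\frac12\eta\beta2^{1-s}m$ on each side. For the upper bound, the slack is $\Omega(m/k^{16})$, as $s\le4\tau$. It absorbs the deviation $m/k^{20}$. For the lower bound, the slack is $\Omega(m/k^{12})$, as $s\le2\tau$. It absorbs the deviation, the $O(m/k^{14})$ irregular centers, and the deleted centers. So the layer is good.
\end{proof}

\paragraph{Putting the Pieces Together.}
We first prove Theorem~\ref{thm:main}. Whether layers $1,\dots,i-1$ are good is determined by $\HH_{i-1}$. We apply Lemma~\ref{lem:layer} to the first layer that is not good, and use Lemma~\ref{lem:structure} to bound the number of deleted stars. It follows that all layers are good with probability at least
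\[
1-k^{-g}-5k/n_0\ge1-2k^{-g}.
\]
In that event $F_k\ne\emptyset$, by (P5). By Lemma~\ref{lem:det}(b), the process on $G$ then has two adjacent black vertices at time $t_k+1>2k$, so it has not yet stabilized. The probability above is over the graph and the bits. By averaging, some outcome of $G$ satisfies the same bound over the bits alone. Lemma~\ref{lem:structure} gives the other properties of this graph. \qed

\begin{proof}[Proof of Theorem~\ref{thm:2s} and Theorem~\ref{thm:others}(a,b)]
Let $c=1/2000$, and let $k$ be the largest power of two with $k^{800g}\le n$. Then
\[
2k>n^{1/(800g)}\ge(\log n)^{2.5},
\]
so $k\ge\max\{k_0,g^2\}$ for large $n$. Also $2k\ge n^{c/g}$, and $3k^{-g}\le3\cdot2^gn^{-1/800}\le n^{-c}$. We take the graph of Theorem~\ref{thm:main}, and add a disjoint, initially white path to reach exactly $n$ vertices. The path has at least two vertices. This proves Theorem~\ref{thm:others}(a,b), and Theorem~\ref{thm:2s} for the all-white state.

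In the 2-state process on a graph without isolated vertices, every vertex is active in the all-white state and in the all-black state. From either one, the state at time $1$ is uniformly random. So, with the same probability, the stabilization time exceeds $2k$ from the all-black state, and is at least $2k$ from a uniformly random state.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $g\le c\log n/\log\log n$, then $\log n\le n^{1/g}$. So Theorems~\ref{thm:2s} and~\ref{thm:upper} give $n^{c/g}\le T(n,g)=O(n^{22/g})$. If $g=\Omega(\log n/\log\log n)$, then the bound of Theorem~\ref{thm:upper} is $\poly(\log n)$. Otherwise $g=o(\log n/\log\log n)$ along a subsequence, and along it $T(n,g)\ge n^{c/g}=(\log n)^{\omega(1)}$.
\end{proof}

\section{Logarithmic Switch and the 18-State Process}\label{sec:switch}

The switch used in~\cite{GZ23} is based on a phase clock of Emek and Keren~\cite{EK21}.

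\begin{definition}[Randomized Logarithmic Switch]
Each vertex has a \emph{\textbf{level}} in $\{0,\dots,5\}$, and its switch is $\on$ if and only if its level is at most $2$. In each round, every vertex $u$ draws an independent \emph{switch bit}, which is $0$ with probability $\zeta=2^{-7}$ and $1$ otherwise. The new level of $u$ is $5$ if its old level is $0$, or if its old level is $5$ and its switch bit is $1$. In all other cases, the new level is one less than the largest old level in $N^+(u)$.
\end{definition}

The \emph{18-state process} is the 3-color process with this switch. It is not a basic process, because non-black vertices influence their neighbors through the levels. We remove this influence by keeping the switch on.

Given a graph $H$ and an integer $\ell\geq1$, we form a graph $H'$ by attaching a tree to each vertex $v$ of $H$. The tree consists of a new neighbor $v'$ of $v$, and $\ell$ paths $v'w_1w_2w_3$ that share only $v'$. Initially, $v$ and $v'$ have level $2$, and on each path $w_1,w_2,w_3$ have levels $3,4,5$. The vertices $w_1$ and $w_3$ are black, while $v'$ and $w_2$ are white. All new vertices are then stable, and $v'$ is white forever.

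\begin{lemma}\label{lem:switch}
For any $T\ge1$, with probability at least $1-|V(H)|\,Te^{-\ell/2^{10}}$, the switch of every vertex of $H$ is $\on$ at all times $0,\dots,T$ in the process on $H'$.
\end{lemma}
\begin{proof}
Call a path \emph{$t$-lucky} if the switch bits of its vertices $w_2$ and $w_3$ are $1$ in all rounds from $\max\{1,t-4\}$ to $t$. Every path is $0$-lucky. For $t\geq1$, the paths are $t$-lucky independently, each with probability at least $2^{-10}$. So, with the stated probability, every tree has a $t$-lucky path for every $t\le T$. Assume this. We show by induction that, at each time $t\le T$,
\begin{equation}\label{eq:levels}
\text{every $v$ has level $1$ or $2$, every $v'$ has level $2$ or $3$, and every $w_1$ has level in $\{1,\dots,4\}$.}
\end{equation}
This holds at time $0$. Suppose that it holds up to time $t<T$.

We claim that, for each $s\le t$, on an $s$-lucky path one of $w_2,w_3$ has level $5$ at time $s$. It suffices that one of them has level $5$ at some time from $\max\{0,s-5\}$ to $s$, because the switch bits then keep it there. For $s\le5$ this is true at time $0$. Let $s>5$, and suppose that it is false. Then neither vertex has level $0$ or $5$ at times $s-5,\dots,s-1$. So in rounds $s-4,\dots,s$, each of $w_1,w_2,w_3$ takes the largest level in its closed neighborhood minus one. Recall that $v'$ has level at most $3$. Hence the levels of $w_1,w_2,w_3$ are at most $4$ at time $s-5$, at most $3$ at time $s-4$, and at most $2$ at time $s-3$. Then $w_2$ and $w_3$ have level at most $1$ at time $s-2$, and $w_3$ has level $0$ at time $s-1$. This contradiction proves the claim.

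It follows that every tree has a vertex $w_1$ of level at least $3$ at time $t$. For $t\le1$, this is clear from the initial levels. For $t\ge2$, take a $(t-2)$-lucky path. By the claim, its vertex $w_2$ has level at least $4$ at time $t-1$, so its vertex $w_1$ has level at least $3$ at time $t$.

Thus, at time $t$, the largest level is $2$ or $3$ in each $N^+(v)$, is $3$ or $4$ in each $N^+(v')$, and is between $2$ and $5$ in each $N^+(w_1)$. This gives \eqref{eq:levels} at time $t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:others}(c)]
Choose $k$ as in the proof of Theorem~\ref{thm:2s}. Let $H$ and its initial colors be given by Theorem~\ref{thm:main}, for the 3-color process whose fixed switch is always $\on$. Form $H'$ with $\ell=k^2$. Attaching trees preserves girth and 3-colorability, and $H'$ has at most $(3k^2+2)k^{760g}\le n-2$ vertices.

We apply Lemma~\ref{lem:switch} with $T=2k$. Since $g\le\sqrt k$, its failure probability is at most $k^{760g}\cdot2k\cdot e^{-k^2/2^{10}}\le k^{-g}$. Outside this event, the colors on $H$ up to time $2k$ are those of the process with the fixed switch. The vertices $v'$ are white, so a vertex of $H$ is stable in $H'$ exactly if it is stable in $H$. The stabilization time on $H'$ therefore exceeds $2k\ge n^{c/g}$ with probability at least $1-3k^{-g}\ge1-n^{-c}$. Adding a disjoint path brings the number of vertices to $n$.
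\end{proof}

\appendix
\section*{APPENDIX}

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

The centers of the odd layers, the centers of the even layers, and the leaves form three independent sets. This coloring of the core extends to the pendant trees. Every cycle of $G^*$ lies in the core. If it has length less than $g$, then the stars that it meets in its highest layer are deleted. So $G$ has girth at least $g$. Every remaining core vertex keeps its guards and their twigs, so no vertex is isolated. The number of vertices is at most $n_0+n_0^4(1+n_0^{10})\le2k^{756g}\le k^{760g}$.

It remains to count short cycles. Stars are acyclic, and each random edge joins two different stars. So a cycle of length less than $g$ contains $h$ random edges, for some $2\le h<g$. Traversing the cycle gives a sequence $x_1,x_1',\dots,x_h,x_h'$, in which $x_j$ and $x_j'$ lie in the same star and may be equal. The pairs $x_j'x_{j+1}$, with indices modulo $h$, are the $h$ distinct random edges. This sequence determines the cycle. There are at most $(km(M+1)^2)^h$ such sequences, and the edges of each are present with probability at most $(k^3p)^h$. Since $M\le k^{14}$ and $mp\le2\mu k^9$,
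\[
km(M+1)^2\cdot k^3p\le8\mu k^{41}\le k^{42}.
\]
Each short cycle causes fewer than $g$ deletions. The expected number of deleted stars is therefore at most $g\sum_{h<g}k^{42h}\le k^{42g}$. By Markov's inequality, with probability at least $1-k^{-g}$, at most $k^{43g}$ stars are deleted. Finally, $k^{43g}\le m/k^{28}$ because $g\ge4$. \qed

\section{Other Related Work}

Fast self-stabilizing MIS algorithms are known for weak models that give the vertices additional resources. Emek and Keren~\cite{EK21} gave a stone age algorithm whose number of states depends on a known bound on the diameter. Giakkoupis, Turau, and Ziccardi~\cite{GTZ24} gave a beeping algorithm that stabilizes in $O(\log n)$ rounds on every graph. It assumes that the vertices know a common polynomial upper bound on the maximum degree, and its number of states grows with that bound. Brinker, Emek, and Louidor~\cite{BEL26} obtained $O(\log^2n)$ rounds on every graph, in a model that places a finite automaton on each half-edge. Our lower bounds concern the specific processes of~\cite{GZ23}, and do not rule out other algorithms with a constant number of states per vertex.

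In the LOCAL model, large girth has been used to speed up the computation of an MIS. Barenboim, Elkin, Pettie, and Schneider~\cite{BEPS16} gave an algorithm for graphs of girth at least $7$, and Khoury and Schild~\cite{KS25} achieved a sublogarithmic number of rounds on these graphs. By Theorems~\ref{thm:2s} and~\ref{thm:others}, no constant girth guarantees even subpolynomial time for the three processes studied here.

{\small
\begin{thebibliography}{99}

\bibitem{ABI86}
N.~Alon, L.~Babai, and A.~Itai.
A fast and simple randomized parallel algorithm for the maximal independent set problem.
\emph{J. Algorithms}, 7(4):567--583, 1986.

\bibitem{BEPS16}
L.~Barenboim, M.~Elkin, S.~Pettie, and J.~Schneider.
The locality of distributed symmetry breaking.
\emph{J. ACM}, 63(3), 2016.

\bibitem{BEL26}
L.~Brinker, Y.~Emek, and O.~Louidor.
Self-stabilizing algorithms in the uniform port model.
arXiv:2607.08244, 2026.

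\bibitem{CK10}
A.~Cornejo and F.~Kuhn.
Deploying wireless networks with beeps.
In \emph{Proc. DISC}, 2010.

\bibitem{EK21}
Y.~Emek and E.~Keren.
A thin self-stabilizing asynchronous unison algorithm with applications to fault tolerant biological networks.
In \emph{Proc. PODC}, 2021.

\bibitem{EW13}
Y.~Emek and R.~Wattenhofer.
Stone age distributed computing.
In \emph{Proc. PODC}, 2013.

\bibitem{Erd59}
P.~Erd\H{o}s.
Graph theory and probability.
\emph{Canad. J. Math.}, 11:34--38, 1959.

\bibitem{GTZ24}
G.~Giakkoupis, V.~Turau, and I.~Ziccardi.
Self-stabilizing MIS computation in the beeping model.
In \emph{Proc. DISC}, 2024. arXiv:2405.04266.

\bibitem{GZ23}
G.~Giakkoupis and I.~Ziccardi.
Distributed self-stabilizing MIS with few states and weak communication.
In \emph{Proc. PODC}, 2023. Statement numbers refer to arXiv:2301.05059.

\bibitem{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
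\emph{J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\bibitem{KS25}
S.~Khoury and A.~Schild.
Breaking barriers for distributed MIS by faster degree reduction.
arXiv:2505.15652, 2025.

\bibitem{Luby86}
M.~Luby.
A simple parallel algorithm for the maximal independent set problem.
\emph{SIAM J. Comput.}, 15(4):1036--1053, 1986.

\end{thebibliography}
}

\end{document}
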